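\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[Fractional gradient methods and saddle points]{Fractional gradient methods and saddle points: open basins, and an exponential speed-up for submodular objectives}
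\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient descent with a random initial point almost surely avoids strict saddle points, but it may need exponentially many steps to get past them. Both facts change when the time derivative has order $\alpha\in(0,1)$. For every such $\alpha$ and every $d\geq2$, we construct a smooth coercive function on $\R^d$ with a nondegenerate saddle point that attracts a whole ball of initial points under the $\psi$-Caputo gradient flow. For every $\calC^2$ objective with bounded Hessian, almost sure avoidance is restored by an infinite-dimensional random perturbation acting on an arbitrarily short initial interval. A random initial point suffices if, on an invariant box, the objective is submodular, is bounded below, and has Lipschitz gradient and Hessian. In that case the flow and its Gr\"unwald--Letnikov discretization reach approximate second-order stationary points in polynomial time. On an explicit polynomial in this class, the fractional method needs $O(d^{1/\alpha})$ gradient evaluations with probability $0.99$, whereas gradient descent with steps at most the inverse Lipschitz constant needs exponentially many.
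\end{abstract}

\maketitle

\section{Introduction}
\subsection{Optimization problems}
Consider the minimization of a smooth, possibly nonconvex function $f:\R^d\to\R$ by gradient descent,
\begin{equation}\label{GD}
x(k+1)=x(k)-\beta(k)\nabla f(x(k)),
\end{equation}
or by its continuous version $x'=-\nabla f(x)$. These methods are designed to find stationary points, and a stationary point may be a saddle. Two results describe how much this matters.

The first is that the initial points attracted by strict saddle points form a set of measure zero, for the flow and for small constant steps \cite{LSJR,PP}. Indeed, a local center-stable manifold has measure zero, and so have its preimages, because the method acts by diffeomorphisms. The second, due to Du et al.\ \cite{Du}, is that passing the saddle points can take a number of steps exponential in $d$, even from a random initial point. While the iterates wait near one saddle point, they approach the stable manifold of the next one exponentially fast, so the waiting times grow geometrically. The usual remedy is to add noise repeatedly during the run \cite{Jin}.

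\subsection{Fractional calculus}
Liang, Wang and Yin \cite{LWY} replaced the time derivative in the continuous method by a Caputo derivative. Hai and Rosenfeld \cite{HR} studied the more general flow
\begin{equation}\label{psi-flow}
{}^C\!D^\alpha_{0,\psi}z(t)=-\beta\nabla f(z(t)),\qquad z(0)=z_0,
\end{equation}
which uses the $\psi$-fractional derivative of \cite{Al}, with the aim of improving on gradient descent. An overview of such methods is given in \cite{Fe}.

For $\alpha\in(0,1)$, it is shown in \cite[Theorem 5.3]{HR} that a nonconstant solution of \eqref{psi-flow} cannot approach a stationary point at an exponential rate. At a minimizer this is a drawback. However, the theorem does not assume convexity, and exponential approach is what causes the delay in \cite{Du}. This suggests that memory could be an advantage at saddle points.

Memory also invalidates the classical argument for avoidance. Distinct solutions of a Caputo system can meet \cite{CT}, and the objective need not decrease along a solution \cite{Fr}. Cong, Doan, Siegmund and Tuan proved a local stable manifold theorem and an instability theorem \cite{CDST1,CDST2}. These describe solutions that start near an equilibrium. A solution that arrives from elsewhere carries its history, so they do not apply to it. To our knowledge, it was not known whether \eqref{psi-flow} avoids strict saddle points from almost every initial point.

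\subsection{Aim and content}
We prove three results, each for every $\alpha\in(0,1)$.

First, almost sure avoidance is false for \eqref{psi-flow}. For $d\geq2$, Theorem \ref{trap} gives a $\calC^\infty$ coercive function, depending on $\alpha$, with a nondegenerate saddle point that attracts a prescribed bounded set of initial points. The same function works for all $\beta$ and $\psi$. The proof rests on a difference from the integer order. In the plane, the fractional trajectories form a two-parameter family of curves, so a change of $f$ acts on the unstable mode through a Radon-type transform. We make this transform surjective and then cancel the unstable mode by the Nash--Moser theorem.

Second, avoidance holds for every $\calC^2$ objective with bounded Hessian if a short initial piece of the trajectory is randomized (Theorem \ref{history}).

Third, the advantage suggested above is real for objectives that are submodular on an invariant box (Assumption \ref{asu-sub}). Theorem \ref{fast} shows that, from a random initial point, the flow and an explicit discretization reach approximate second-order stationary points in polynomial time. The dimension enters the bound explicitly only through a logarithm. On the example of Theorem \ref{gap}, this gives an exponential gain in gradient evaluations over \eqref{GD} with steps at most $1/L$. The comparison is with plain gradient descent; we claim no gain over the noise-adding method of \cite{Jin}.

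Section \ref{pre} collects definitions and known tools. Section \ref{aux} contains the linear constructions needed for the first result. Section \ref{caputo} treats the flow and its perturbations, and Section \ref{num} treats the discrete method. Section \ref{concl} lists open questions.

\subsection{Notations}
We write $\inner{\cdot}{\cdot}$ and $\abs{\cdot}$ for the Euclidean inner product and norm, $e_j$ for the coordinate vectors, and $\one\triangleq(1,\dots,1)$. Inequalities between vectors are componentwise. The closed unit disc of $\R^2$ is $\D$. Convolution in time is $(G*q)(t)\triangleq\int_0^tG(t-s)q(s)\,ds$.

\section{Preliminaries}\label{pre}
\subsection{Stationary points}
\begin{defn}
A stationary point $z$ of $f$ is a \emph{strict saddle point} if $\lambda_{\min}(\nabla^2f(z))<0$. It is a \emph{nondegenerate saddle point} if $\nabla^2f(z)$ is invertible and indefinite. A point $z$ is \emph{$(\varepsilon,\gamma)$-stationary} if $\abs{\nabla f(z)}\leq\varepsilon$ and $\lambda_{\min}(\nabla^2f(z))\geq-\gamma$.
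\end{defn}

The following assumption is used only in Section \ref{num}. See \cite{Ba} for submodular functions of continuous variables.

\begin{asu}\label{asu-sub}
The set $D\subseteq\R^d$ is a product of closed intervals of positive, possibly infinite, length. The function $f$ is of class $\calC^2$, and on $D$:
\begin{enumerate}
\item $f$ is bounded below, $\norm{\nabla^2f}\leq L$, and $\nabla^2f$ is $M$-Lipschitz in the operator norm;
\item $f$ is submodular, that is, $\partial_i\partial_jf\leq0$ for $i\neq j$;
\item $\partial_if\leq0$ on the $i$-th lower face and $\partial_if\geq0$ on the $i$-th upper face, whenever these faces exist.
\end{enumerate}
\end{asu}

\subsection{Fractional calculus}
Throughout, $\alpha\in(0,1)$ and $I^\alpha x\triangleq\Gamma(\alpha)^{-1}t^{\alpha-1}*x$.

\begin{asu}\label{asu-psi}
The weight $\psi$ is of class $\calC^1$ on $[0,\infty)$, with $\psi'>0$ and $\psi(t)\to\infty$ as $t\to\infty$.
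\end{asu}

A solution of \eqref{psi-flow} is a continuous function satisfying
\[
z(t)=z_0-\frac{\beta}{\Gamma(\alpha)}\int_0^t(\psi(t)-\psi(s))^{\alpha-1}\psi'(s)\nabla f(z(s))\,ds.
\]
In the time variable $\beta^{1/\alpha}(\psi(t)-\psi(0))$, this becomes
\begin{equation}\label{flow}
z=z_0-I^\alpha\nabla f(z).
\end{equation}
Thus $\beta$ and $\psi$ change the parametrization of a solution but not its path or its limit. We work with \eqref{flow}, and all times refer to this equation.

Let $\calE_{\alpha,\alpha}$ and $\calE_\alpha$ be the Mittag-Leffler functions, and put
\[
E_\pm(t)\triangleq\calE_\alpha(\pm t^\alpha),\qquad G_\pm(t)\triangleq t^{\alpha-1}\calE_{\alpha,\alpha}(\pm t^\alpha),
\]
\[
J\triangleq\operatorname{diag}(1,-1),\qquad E\triangleq\operatorname{diag}(E_-,E_+),\qquad G\triangleq\operatorname{diag}(G_-,G_+).
\]
We set $G(t)=0$ for $t\leq0$.

\begin{prop}[\cite{Di,GKMR}]\label{ML}
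The functions $E_\pm$ and $G_\pm$ are positive and analytic on $(0,\infty)$, with $E'=-GJ$, $E(0)=\Id$, and $G_\pm(t)\sim t^{\alpha-1}/\Gamma(\alpha)$ as $t\downarrow0$. As $t\to\infty$, the functions $E_-$ and $E_+-e^t/\alpha$ are $O(t^{-\alpha})$, while $G_-$ and $G_+-e^t/\alpha$ are $O(t^{-1-\alpha})$. For continuous $q$, the solution of $z=z_0+I^\alpha(q-Jz)$ is $z=Ez_0+G*q$.
\end{prop}

In particular, if $q$ has compact support, then this solution tends to $0$ if and only if
\begin{equation}\label{crit}
\inner{e_2}{z_0}+\int_0^\infty e^{-t}\inner{e_2}{q(t)}\,dt=0.
\end{equation}

\subsection{Tame maps}
Spaces of smooth functions on compact domains are graded by the $\calC^k$ norms or by the Sobolev norms $H^k$. We denote either by $\norm{\cdot}_k$. A continuous map $F$ between such spaces is \emph{tame} if locally $\norm{F(u)}_k\leq C_k(1+\norm{u}_{k+r})$ for all $k$, with $r$ fixed. It is \emph{smooth tame} if it is smooth and all its derivatives are tame.

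The following operations are smooth tame: differentiation, integration, products, composition of functions, inversion of diffeomorphisms \cite[Part II]{Ha}, and Seeley's linear extension operator \cite{Se}. Compositions of smooth tame maps are smooth tame. If a smooth tame family of invertible linear maps has a tame family of inverses, then the latter is smooth tame \cite[Theorem II.3.1.1]{Ha}. The space of smooth functions on a closed disc, and its product with $\R$, are tame spaces in the sense of \cite{Ha}.

\begin{thm}[{Nash--Moser, \cite[Theorem III.1.1.3]{Ha}}]\label{NM}
Let $F$ be a smooth tame map from an open subset of a tame space to a tame space. If its derivative has a smooth tame family of right inverses, then $F$ is locally surjective.
\end{thm}

We shall use the following standard estimate twice.

\begin{lem}\label{lin}
Let $T_bx$ be bilinear in $(b,x)$. Suppose that $\norm{T_bx}_0\leq C\norm{b}_r\norm{x}_0$ and that $\partial(T_bx)=T_{\partial b}x+T_b\partial x$ for each first-order partial derivative $\partial$ in the variables of $x$. As long as $\norm{b}_r$ and the operator norm of $(\Id+T_b)^{-1}$ for $\norm{\cdot}_0$ stay bounded,
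\[
\norm{(\Id+T_b)^{-1}y}_k\leq C_k\big(\norm{y}_k+\norm{b}_{k+r}\norm{y}_0\big).
\]
\end{lem}
\begin{proof}
Differentiating $x+T_bx=y$ gives $\norm{x}_k\leq C_k(\norm{y}_k+\sum_{j=1}^k\norm{b}_{r+j}\norm{x}_{k-j})$. The claim follows by induction on $k$ from the interpolation inequalities
\[
\norm{b}_{r+j}\norm{y}_{k-j}\leq C_k(\norm{b}_r\norm{y}_k+\norm{b}_{r+k}\norm{y}_0),\qquad
\norm{b}_{r+j}\norm{b}_{r+k-j}\leq C_k\norm{b}_r\norm{b}_{r+k}.\qedhere
\]
\end{proof}

In both applications, translating $b$ and $x$ translates $T_bx$, so difference quotients justify the differentiation. The resolvent identity gives continuity in $b$. Hence the family of inverses is smooth tame.

\section{Auxiliary results}\label{aux}
\subsection{Impulsive systems}
A \emph{coefficient} is a smooth function $S(t)$, compactly supported in $(0,\infty)$, whose values are symmetric $2\times2$ matrices. Later, $J-S(t)$ will be the Hessian along a trajectory. The \emph{response} to an input $U$ is the solution of
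\[
V=U+G*(SV).
\]
For the inputs used below, the size of its growing mode is
\begin{equation}\label{Phi}
\Phi[U]\triangleq\alpha\lim_{t\to\infty}e^{-t}\inner{e_2}{V(t)}
=\alpha\lim_{t\to\infty}e^{-t}\inner{e_2}{U(t)}+\int_0^\infty e^{-t}\inner{e_2}{SV}\,dt.
\end{equation}
Let $V_j=(\xi_j,\eta_j)$ be the responses to
\[
U_0\triangleq G\one,\qquad U_1\triangleq Ee_1,\qquad U_2\triangleq Ee_2,
\]
and put $\Phi_j\triangleq\Phi[U_j]$. The $V_j$ are smooth on $(0,\infty)$, since $SV_j$ vanishes near $0$ and its equation can be differentiated. Define also $p=(p_1,p_2)$ by $p_j(t)\triangleq\Phi[G(\cdot-t)e_j]$. Summing the Neumann series shows that
\begin{equation}\label{adj}
p(t)=e^{-t}e_2+\int_t^\infty G(s-t)S(s)p(s)\,ds.
\end{equation}

An \emph{impulsive system} consists of times $0<t_1<\dots<t_m$, gains $k_i>0$, and unit vectors $n_i,n_i'$. Its response is
\[
V(t)=U(t)+\sum_{t_i<t}k_i\inner{n_i}{V(t_i)}\,G(t-t_i)n_i'.
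\]
We define $V_j,\Phi_j,p$ as before, using the first expression in \eqref{Phi}. The system is \emph{admissible} if all $n_i,n_i'$ have nonnegative first components and all $\inner{n_i}{V_0(t_i)}$ are positive.

The next lemma shows that symmetric coefficients can imitate nonsymmetric impulses. It uses the singularity of $G$ at $0$, and hence $\alpha<1$.

\begin{lem}\label{approx}
Fix the times and vectors of an impulsive system. Let its gains range over a compact set on which it is admissible, and let $I\subset(0,\infty)$ be a finite union of compact intervals containing no $t_i$. Then there are coefficients $S$, depending continuously on the gains, such that $\xi_0>0$ on $(0,\infty)$ and
\[
\Phi_j\in\R,\qquad V_j\in\calC^1(I),\qquad p\in\calC^0(I)
\]
are as close as we wish to those of the impulsive system, uniformly in the gains.
\end{lem}
\begin{proof}
The inputs involved are bounded and equicontinuous near the $t_i$. Each listed quantity is a fixed term plus the integral, against the measure $SV\,dt$ or its impulsive analogue, of a kernel that is smooth near the $t_i$. It therefore suffices to approximate these measures weakly, with bounded mass and with supports shrinking to the $t_i$. We treat the impulses in increasing order of time. All error terms are uniform in the gains and the inputs.

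\emph{Step 1: reduction to $n_i=n_i'$.} Consider an impulse $(t,k,n,n')$. Choose unit vectors $\nu_0=n,\nu_1,\nu_2,\nu_3=n'$ in the closed right half-plane with $\inner{\nu_{j-1}}{\nu_j}\geq1/2$. Put $m_j\triangleq k\epsilon^{(3-j)(1-\alpha)/4}$. Replace the impulse by the four impulses $(t+j\epsilon,\kappa_j,\nu_j,\nu_j)$, where
\[
\kappa_0\triangleq m_0,\qquad \kappa_j\triangleq\frac{m_j}{m_{j-1}\inner{\nu_j}{G(\epsilon)\nu_{j-1}}}\quad(j=1,2,3).
\]
For small $\epsilon$, the inner product is positive and of order $\epsilon^{\alpha-1}$. We claim that the amplitudes $\mu_j\triangleq\kappa_j\inner{\nu_j}{V(t+j\epsilon)}$ satisfy
\[
\mu_j=m_j\big(\inner{n}{V(t)}+o(1)\big)\qquad(\epsilon\to0).
\]
This is clear for $j=0$. For $j\geq1$ we have $m_0\epsilon^{\alpha-1}\to\infty$ and $m_l=o(m_{j-1})$ for $l<j-1$, so by induction
\[
\inner{\nu_j}{V(t+j\epsilon)}=\mu_{j-1}\inner{\nu_j}{G(\epsilon)\nu_{j-1}}+o(m_{j-1}\epsilon^{\alpha-1}).
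\]
This proves the claim. Hence $\mu_0,\mu_1,\mu_2\to0$ and $\mu_3=k\inner{n}{V(t)}+o(1)$. For $V_0$ all four amplitudes are positive, so the new system is admissible.

\emph{Step 2: smoothing.} Replace an impulse $(t,k,n,n)$ by $c(s)nn^T$, where $c$ is a positive multiple of a nonnegative bump function supported in a short interval around $t$. On this interval $w\triangleq\inner{n}{V}$ solves
\[
w=w^0+\inner{n}{Gn}*(cw),
\]
where $w^0$ is the contribution of the input and the earlier impulses. Let $W$ solve the same equation with $w^0=1$. The kernel $\inner{n}{Gn}$ is positive, so $\int cW$ increases continuously and strictly from $0$ to $\infty$ with the multiple. Choose the multiple for which $\int cW=k$. It depends continuously on $k$.

Positivity also gives $(\min w^0)W\leq w\leq(\max w^0)W$ on the interval. Thus $cw=cW(w^0(t)+o(1))$ as the interval shrinks, which is the required convergence. For $V_0$ we get $w>0$. The first component of $SV_0$ is therefore nonnegative, and $\xi_0\geq G_->0$.
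\end{proof}

\subsection{A degenerate linear system}
When $\xi_0>0$, put
\begin{equation}\label{ell}
\mathbf n\triangleq(-\eta_0/\xi_0,\,1),\qquad
\ell\triangleq\big(\inner{\mathbf n}{V_1},\inner{\mathbf n}{V_2}\big).
\end{equation}
Later $V_0$ will be the velocity of a trajectory and $\mathbf n$ its normal. The number $\inner{\ell(t)}{a}$ will be the transversal displacement caused by a displacement $a$ of the initial point.

\begin{defn}
Let $I$ be a finite union of disjoint compact intervals. A curve $\ell:I\to\R^2$ is \emph{complete} if $\det(\ell,\ell')\neq0$ on $I$ and every line through the origin contains $\ell(t)$ for some interior point $t$ of $I$.
\end{defn}

The set of lines is compact, so completeness is an open condition in $\calC^1(I)$.

\begin{prop}\label{design}
There are a coefficient $S$ and a union $I\subset(0,\infty)$ of two disjoint compact intervals such that
\begin{enumerate}
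\item $\xi_0>0$ on $(0,\infty)$;
\item $\Phi_0=\Phi_1=\Phi_2=0$;
\item on $I$, the curve $\ell$ is complete and $\inner{p}{\mathbf n}$ has no zero.
\end{enumerate}
\end{prop}
\begin{proof}
We first build an impulsive system with seven impulses and signed gains $g_i\neq0$. For a response $V=(\xi,\eta)$, the $i$-th impulse adds to $\eta$ the function
\[
g_i\eta(t_i)G_+(t-t_i)\quad(i=1,2),\qquad g_i\xi(t_i)G_+(t-t_i)\quad(3\leq i\leq7),
\]
and leaves $\xi$ unchanged. Thus $\xi_0=G_-$, $\xi_1=E_-$ and $\xi_2=0$. If $\eta_0(t_1)\eta_0(t_2)\neq0$, the system is admissible with $k_i=\abs{g_i}$: take $n_i=\pm e_2$ for $i\leq2$, $n_i=e_1$ for $i\geq3$, and $n_i'=\pm e_2$, with suitable signs.

The function $\rho\triangleq E_-/G_-$ is analytic and positive, and it tends to $0$ at $0$, so it is not constant. We have $\ell=(\eta_1-\rho\eta_0,\eta_2)$. Fix $t_1<t_3<t_4<\dots<t_7$ with $\rho(t_3),\dots,\rho(t_7)$ distinct. For $i\geq3$, the $i$-th impulse contributes $g_iv_i$ to $(\Phi_0,\Phi_1)$ and nothing to $\Phi_2$, where
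\[
v_i\triangleq e^{-t_i}G_-(t_i)\,(1,\rho(t_i)).
\]
Any two of the $v_i$ are independent. Hence there is a relation $\sum_{i=5}^7\gamma_iv_i=0$ with all $\gamma_i\neq0$. The function
\[
\varpi(t)\triangleq\sum_{i=5}^7\gamma_ie^{-t_i}G_-(t_i-t)
\]
is analytic and unbounded on $(0,t_5)$, so its zeros are isolated.

\emph{Impulses 1 and 2.} The functions $h(t)\triangleq E_+(t)/G_+(t-t_1)$ and $G_+/E_+$ are analytic and nonconstant. Choose $t^*\in(t_1,t_3)$ with
\[
h'(t^*)\neq0,\qquad h(t^*)\neq e^{t_1},\qquad \varpi(t^*)\neq0,\qquad
\frac{G_+(t^*)}{E_+(t^*)}\neq\frac{G_+(t_1)}{E_+(t_1)},
\]
and put $g_1\triangleq-h(t^*)/E_+(t_1)$. After the first impulse, $\eta_2(t)=G_+(t-t_1)(h(t)-h(t^*))$ has a simple zero at $t^*$, and
\[
\eta_0(t^*)=G_+(t^*)-E_+(t^*)G_+(t_1)/E_+(t_1)\neq0.
\]
Choose $t_2\in(t^*,t_3)$ with $\eta_0(t_2)\eta_2(t_2)\neq0$. Since
\[
\Phi_2=1-e^{-t_1}h(t^*)+g_2e^{-t_2}\eta_2(t_2),
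\]
there is $g_2\neq0$ for which $\Phi_2=0$. Note that $\eta_1=0$ before $t_3$. On a small compact interval $I_1$ around $t^*$, the functions $\eta_0$, $\varpi$, $\ell_1$ and $(\ell_2/\ell_1)'$ therefore have no zero. On the interior of $I_1$, the ratio $\ell_2/\ell_1$ takes all values in some interval $[-\kappa,\kappa]$ with $\kappa>0$.

\emph{Impulses 3 and 4.} On $(t_4,t_5)$ these add $g_3b_3+g_4b_4$ to $\ell_1$, where
\[
b_i(t)\triangleq G_-(t_i)G_+(t-t_i)\big(\rho(t_i)-\rho(t)\big).
\]
The ratio $b_4/b_3$ is not identically zero and tends to $0$ at $t_4$, so it is not constant. The function $\eta_2$ is analytic and unbounded on $(t_2,\infty)$. We can thus choose $t^{**}\in(t_4,t_5)$ at which $b_3$, $b_4$, $(b_4/b_3)'$, $\eta_2$ and $\varpi$ are all nonzero. Put
\[
g_4\triangleq R,\qquad g_3\triangleq-R\,b_4(t^{**})/b_3(t^{**}).
\]
Then $\ell_1$ is a fixed function plus $R$ times a function with a simple zero at $t^{**}$. The coefficient of $R$ in $\eta_0(t^{**})$ is nonzero. Otherwise the nonzero numbers $A_i\triangleq g_iG_-(t_i)G_+(t^{**}-t_i)$ would satisfy $A_3+A_4=0$ and $\rho(t_3)A_3+\rho(t_4)A_4=0$, which is impossible.

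Fix a small compact interval $I_2$ around $t^{**}$, and then take $R$ large. On $I_2$, the functions $\eta_0$, $\varpi$, $\ell_2$ and $(\ell_1/\ell_2)'$ have no zero, and $\ell_1/\ell_2$ takes all values in $[-1/\kappa,1/\kappa]$ in the interior. Hence $\ell$ is complete on $I\triangleq I_1\cup I_2$.

\emph{Impulses 5, 6 and 7.} These do not affect the $V_j$ on $I$. Choose their gains so that $\Phi_0=\Phi_1=0$, and then add $\mu(\gamma_5,\gamma_6,\gamma_7)$ to them. This addition preserves the $\Phi_j$ and $p_2$, and it adds $\mu\varpi$ to $p_1$ on $I$. Since $\eta_0\varpi$ has no zero on $I$, neither has $\inner{p}{\mathbf n}$ when $\mu$ is large. For large $\mu$ the three gains are also nonzero.

The resulting system is admissible and satisfies (2) and (3). The map $(g_2,g_5,g_6)\mapsto(\Phi_0,\Phi_1,\Phi_2)$ is affine and invertible, because $\Phi_2$ depends only on $g_2$ and $v_5,v_6$ are independent. Let these three gains range over a small closed ball on which admissibility and (3) persist, and apply Lemma \ref{approx}. The coefficients obtained satisfy (1) and (3). By Brouwer's fixed point theorem, one of them satisfies (2).
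\end{proof}

\subsection{A Radon-type transform}
For $A,B,W\in\calC^\infty(I\times\D)$ and a smooth function $v(s,w)$, put
\begin{equation}\label{radon}
\calR v(a)\triangleq\int_I\Big[A(s,a)\,\partial_wv(s,W(s,a))+B(s,a)\,\partial_sv(s,W(s,a))\Big]ds,\qquad a\in\D.
\end{equation}
The proof below follows the usual treatment of X-ray transforms along curves through their normal operators; see \cite{FSU}.

\begin{prop}\label{right}
Let $\ell$ be smooth and complete on $I$, and let $A_0\in\calC^\infty(I)$ have no zero. For $(A,B,W)$ in a neighborhood of $(A_0(s),0,\inner{\ell(s)}{a})$, the operators $\calR$ have a smooth tame family of right inverses. These map $\calC^\infty(\D)$ to smooth functions supported in a fixed compact subset of $\operatorname{int}I\times\R$.
\end{prop}
\begin{proof}
Extend $A-A_0$, $B$ and $W-\inner{\ell}{a}$ to all $a\in\R^2$, with compact support, by Seeley's operator. Write $e(\phi)\triangleq(\cos\phi,\sin\phi)$, and let $m(s)=e(\phi(s))$ be a smooth unit normal to $\ell(s)$. Then $\phi'\neq0$. The map $a\mapsto(W(s,a),\inner{m(s)}{a})$ is $\calC^1$-close to a linear isomorphism. Let $X(s,w,r)$ be its inverse. We look for $v$ in the form
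\begin{equation}\label{ansatz}
v(s,w)=\chi(s)\,\partial_w\int_\R g(X(s,w,r))\,dr,\qquad g\in\calC_c^\infty(\R^2).
\end{equation}
By completeness and a partition of unity, we can choose $\chi\in\calC_c^\infty(\operatorname{int}I)$ so that the image of the measure $A_0\chi\abs{\ell}^{-2}ds$ under $s\mapsto\phi(s)\bmod\pi$ is $d\phi/2\pi$.

\emph{The unperturbed operator.} Here $X=w\ell/\abs{\ell}^2+rm$. Second derivatives of $g$ along $m$ integrate to zero in $r$, so
\[
\calR v(a)=\frac1{2\pi}\int_0^\pi\!\!\int_\R\Delta g(a+re(\phi))\,dr\,d\phi=-(-\Delta)^{1/2}g(a).
\]
Fix a smooth cutoff $\zeta$ that equals $1$ on $\D$ and has compact support in $\{\abs{a}<2\}$. For $h$ supported in $\{\abs{a}\leq2\}$, let $g=g_h$ be the convolution of $h$ with $-\zeta(a/R)/(2\pi\abs{a})$. The map $h\mapsto g_h$ is bounded from $L^2$ to $H^1$. Since $1/(2\pi\abs{a})$ is the fundamental solution of $(-\Delta)^{1/2}$, scaling gives
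\[
-(-\Delta)^{1/2}g_h=h+\mathcal Qh,
\]
where $\mathcal Q$ is convolution with a smooth function bounded by $C/R^2$. Fix $R$ so large that $\norm{\zeta\mathcal Qh}_{L^2}\leq\norm{h}_{L^2}/4$ for all such $h$.

\emph{The perturbed operator.} We have
\[
X\big(s,W(s,a),\inner{m(s)}{a}+r\big)=a+r\,\omega(s,a,r)
\]
with $\omega$ smooth and close to $m(s)$. Inserting \eqref{ansatz} in \eqref{radon} gives, for $\abs{a}\leq2$,
\[
\calR v(a)=\sum_{\abs{\nu}\leq2}\iint c_\nu(s,a,r)\,\partial^\nu g_h(a+r\omega)\,dr\,ds
\]
with smooth $c_\nu$. The support of $g_h$ lies in a fixed ball, so we may insert a fixed cutoff in $r$. On each component of $I$, and for bounded $r$, the map $(s,r)\mapsto(\arg\omega,r\abs{\omega})$ is close to $(\phi(s),r)$, with the argument lifted to $\R$. It is therefore a change of variables. After making it, we subtract the unperturbed expression and obtain
\[
\zeta\calR v=\zeta h+\mathcal Th,\qquad \mathcal Th\triangleq\zeta\mathcal Qh+\sum_{\abs{\nu}\leq2}K_{b_\nu}\partial^\nu g_h,
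\]
where
\[
K_bu(a)\triangleq\iint b(a,\phi,r)\,u(a+re(\phi))\,dr\,d\phi.
\]
The $b_\nu$ are smooth and supported in a fixed compact set, on which $\abs{a}<2$. They vanish in the unperturbed case. They are smooth tame functions of $(A,B,W)$, since they arise from the operations listed in Section \ref{pre}.

The symbol of $K_b$ is $\sigma(a,y)\triangleq\iint b\,e^{ir\inner{y}{e(\phi)}}dr\,d\phi$. Two integrations by parts in $r$ give, for $\abs{\nu}\leq3$,
\[
\abs{\partial_a^\nu\sigma(a,y)}\leq C\norm{b}_{\calC^5}\int_0^{2\pi}\frac{d\phi}{(1+\abs{\inner{y}{e(\phi)}})^2}\leq\frac{C\norm{b}_{\calC^5}}{1+\abs{y}}.
\]
The Fourier transform of $\sigma$ in $a$ is thus at most $C\norm{b}_{\calC^5}(1+\abs{\theta})^{-3}(1+\abs{y})^{-1}$ at frequency $\theta$. Minkowski's inequality and Plancherel's theorem yield
\[
\norm{K_bu}_{L^2}\leq C\norm{b}_{\calC^5}\norm{u}_{H^{-1}}.
\]
Hence, on a small neighborhood, $\mathcal T$ has norm at most $1/2$ on the $L^2$ functions supported in $\{\abs{a}\leq2\}$. By Lemma \ref{lin}, applied with $b=(\zeta,(b_\nu)_\nu)$, the family $(\Id+\mathcal T)^{-1}$ is smooth tame.

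Given $h_0\in\calC^\infty(\D)$, let $\tilde h_0$ be its Seeley extension, compactly supported in $\{\abs{a}<2\}$. Put $h\triangleq(\Id+\mathcal T)^{-1}\tilde h_0$ and define $v$ by \eqref{ansatz} with $g=g_h$. Then $\calR v=h_0$ on $\D$.
\end{proof}

\section{Gradient methods of Caputo type}\label{caputo}
\subsection{Convergence to a saddle point from an open set}
\begin{thm}\label{trap}
Let $\alpha\in(0,1)$ and $d\geq2$, and let $\mathcal U\subset\R^d$ be bounded. There are a coercive function $f\in\calC^\infty(\R^d)$, whose derivatives of each order at least two are bounded, and a nondegenerate saddle point $z_*$ of $f$ with the following property. For every $z_0\in\mathcal U$, every $\beta>0$, and every $\psi$ satisfying Assumption \ref{asu-psi}, the solution of \eqref{psi-flow} converges to $z_*$.
\end{thm}
\begin{proof}
It suffices to treat \eqref{flow}, the dimension $d=2$, and one disc of initial points. Indeed, replacing $f$ by $R^2f((\cdot-b)/R)$ dilates and translates the solutions, and for $d>2$ we add $\frac12\sum_{i>2}z_i^2$.

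Take $S$ and $I$ from Proposition \ref{design}, and fix $T$ with $I\cup\operatorname{supp}S\subset(0,T)$. Put $Q(z)\triangleq\frac12\inner{Jz}{z}$.

\emph{Step 1: one trajectory.} Define
\[
r(t)\triangleq\int_t^\infty SV_0\,ds,\qquad \bar z_0\triangleq-J(\one+r(0)),\qquad
\bar z=(\bar x,\bar y)\triangleq E\bar z_0-G*r.
\]
Since $E'=-GJ$, we have $\bar z'=G\one+G*(SV_0)=V_0$. Thus $\bar x'=\xi_0>0$. An integration by parts gives
\[
\inner{e_2}{\bar z_0}-\int_0^\infty e^{-t}r_2(t)\,dt=1+\int_0^\infty e^{-t}\inner{e_2}{SV_0}\,dt=\Phi_0=0.
\]
By \eqref{crit}, $\bar z(t)\to0$.

For $0<t<T$ and $y\in\R$, put
\[
P(\bar x(t),y)\triangleq-\int_t^\infty\inner{r}{V_0}\,ds+r_2(t)(y-\bar y(t))-\tfrac12S_{22}(t)(y-\bar y(t))^2.
\]
This is an affine function of the point when $t$ is near $0$, and it vanishes when $t$ is near $T$. It therefore extends smoothly to $\R^2$, as an affine function on the left and by zero on the right.

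The derivatives of $P$ along $\bar z'$ and $e_2$ show that $\nabla P(\bar z)=r$. Differentiating this identity, we find that the symmetric matrix $\nabla^2P(\bar z)+S$ annihilates $\bar z'$. Its lower right entry is zero and $\bar x'\neq0$, so the matrix vanishes. Thus $\bar z$ solves \eqref{flow} for $Q+P$, and $\nabla^2P(\bar z(t))=-S(t)$.

\emph{Step 2: an equation for the correction.} Introduce coordinates $\Theta(\bar x(t),y)\triangleq(t,y-\bar y(t))$. Note that $\nabla\Theta_2(\bar z)=\mathbf n$. Fix $\zeta\in\calC_c^\infty(0,T)$ with $\zeta=1$ on $I$. For a smooth function $u(s,w)$, write $\tilde u\triangleq\zeta(s)u$ and consider
\begin{equation}\label{f}
f\triangleq Q+P+\delta^2\,\tilde u(\Theta_1,\Theta_2/\delta).
\end{equation}
The last term is extended by zero outside the strip $\bar x(0)<x<\bar x(T)$.

Write the solution starting at $\bar z_0+\delta a$, where $a\in\D$, as $\bar z+\delta Z$. We have $\Theta(\bar z(t)+\delta Z)=(t,0)+\delta\theta$ with $\theta\triangleq\int_0^1D\Theta(\bar z+\sigma\delta Z)Z\,d\sigma$. By Proposition \ref{ML}, equation \eqref{flow} on $[0,T]$ becomes
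\begin{equation}\label{q}
Z=Ea+G*q,\qquad q=\calN(t,Z),
\end{equation}
where
\[
\calN(t,Z)\triangleq-\int_0^1\nabla^2P(\bar z+\sigma\delta Z)Z\,d\sigma-\partial_w\tilde u\,\nabla\Theta_2-\delta\,\partial_s\tilde u\,\nabla\Theta_1.
\]
Here the derivatives of $\tilde u$ are taken at $(t+\delta\theta_1,\theta_2)$, and those of $\Theta$ at $\bar z+\delta Z$.

Restrict $Z$ to the ball of radius $1+\max_{[0,T]}(\abs{V_1}+\abs{V_2})$. For $\abs{\delta}$ small, including $\delta=0$, the function $\calN$ is smooth and vanishes for $t$ in fixed neighborhoods of $0$ and $T$. It involves only the values of $u$ inside a fixed closed disc $\Omega$, and it is a smooth tame function of $(\delta,u)\in\R\times\calC^\infty(\Omega)$.

At $(\delta,u)=(0,0)$ we have $\calN=SZ$ and $Z=a_1V_1+a_2V_2$. By continuous dependence, \eqref{q} has a unique solution for all $a\in\D$ and all $(\delta,u)$ near $(0,0)$. Define
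\[
\calP(\delta,u)(a)\triangleq a_2+\int_0^Te^{-t}\inner{e_2}{q(t,a)}\,dt.
\]
Then $\calP(0,0)(a)=a_1\Phi_1+a_2\Phi_2=0$. We shall solve $\calP(\delta,u)=0$ with $\delta>0$.

\emph{Step 3: $\calP$ is smooth tame.} Put $K(t,a)\triangleq D_Z\calN(t,Z(t,a))$. Consider functions on $[0,T]\times\D$ that vanish for $t$ in a fixed neighborhood of $0$. On these, convolution with $G$ commutes with all partial derivatives and is bounded in each $\calC^k$. The Volterra operator $\mathcal Vx\triangleq x-K(G*x)$ has an inverse whose $\calC^0$ norm is bounded in terms of $\norm{K}_0$. So Lemma \ref{lin} applies to $\mathcal V$.

A first-order derivative of $q$ solves an equation $\mathcal V(\partial q)=y$, where $y$ consists of first derivatives of $\calN$ at $(t,Z)$ multiplied by fixed smooth functions. On a neighborhood where $\norm{\calN}_2$ is bounded, it follows that $\norm{q}_1$ is bounded. Lemma \ref{lin} and the tame estimate for compositions then give
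\[
\norm{q}_{k+1}\leq C_k\big(1+\norm{\calN}_{k+1}+\norm{q}_k\big).
\]
By induction, $q$ is smooth and $\norm{q}_k\leq C_k(1+\norm{\calN}_k)$.

The difference of two solutions of \eqref{q} satisfies a linear equation of the same kind, with $K$ replaced by an average. Hence $\calN\mapsto q$ is continuous and differentiable, with derivative
\begin{equation}\label{dq}
\dot q=\mathcal V^{-1}\big[\dot\calN(t,Z)\big].
\end{equation}
The right side is a smooth tame function of $(\calN,q,\dot\calN)$. By induction on the order of differentiation, $q$ is smooth tame, and so is $\calP$.

\emph{Step 4: the derivative of $\calP$.} Let $\tilde p(t,a)$ solve
\[
\tilde p(t)=e^{-t}e_2+\int_t^TG(s-t)K(s)^T\tilde p(s)\,ds.
\]
It is a smooth tame function of $(\delta,u)$, by Lemma \ref{lin} applied to $K^T\tilde p$ with time reversed. At $(0,0)$ it equals $p$, by \eqref{adj}. For $v$ supported in $I\times\R$, formula \eqref{dq} and Fubini's theorem give
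\[
D_u\calP(\delta,u)v(a)=-\int_0^T\inner{\tilde p}{\partial_wv\,\nabla\Theta_2+\delta\,\partial_sv\,\nabla\Theta_1}\,dt.
\]
For small $\delta$ we may substitute $s=t+\delta\theta_1$. The integral then has the form \eqref{radon}, with
\[
A=-\inner{\tilde p}{\nabla\Theta_2}\frac{\partial t}{\partial s},\qquad
B=-\delta\inner{\tilde p}{\nabla\Theta_1}\frac{\partial t}{\partial s},\qquad W=\theta_2.
\]
These are smooth tame functions of $(\delta,u)$. At $(0,0)$ they equal $-\inner{p}{\mathbf n}$, $0$ and $\inner{\ell}{a}$, by \eqref{ell}.

By Propositions \ref{design}(3) and \ref{right}, $D_u\calP$ has a smooth tame family of right inverses near $(0,0)$. The same is then true for the derivative of $(\delta,u)\mapsto(\delta,\calP(\delta,u))$, which is triangular. By Theorem \ref{NM}, for every small $\delta>0$ there is $u$ near $0$ with $\calP(\delta,u)=0$.

\emph{Step 5: conclusion.} Extend this $u$ smoothly to $\R^2$ and define $f$ by \eqref{f}. There is $T'<T$, independent of $\delta$, such that $f=Q$ on the half-plane $\{x>\bar x(T')\}$. This half-plane contains $0$, which is thus a nondegenerate saddle point.

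Extend $q$ by zero for $t>T$, and put $Z\triangleq Ea+G*q$ on $[0,\infty)$. Since $\calP=0$, Proposition \ref{ML} and \eqref{crit} show that $Z(t)\to0$ and that $Z$ is bounded uniformly in $a$ and $\delta$. For $t\geq T$, the first coordinate of $\bar z+\delta Z$ is at least $\bar x(T)-C\delta$, which exceeds $\bar x(T')$ when $\delta$ is small. Hence $\bar z+\delta Z$ solves \eqref{flow} for all $t\geq0$.

So every solution starting in $\bar z_0+\delta\D$ converges to $0$, and all these solutions lie in one bounded set. Finally, we modify $f$ away from this set so that it equals $\abs{z}^2$ for large $\abs{z}$.
\end{proof}

\begin{rem}
Consequently, for any law of $z_0$ on $\R^d$, $d\geq2$, there is such an objective on which \eqref{psi-flow} converges to a saddle point with probability as close to one as we wish. For $\alpha=1$ this probability is zero whenever the law has a density.
\end{rem}

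\subsection{Perturbations}
The state of a fractional system is its whole history, so it is natural to randomize a piece of that history. We use the perturbed equation of \cite{HR},
\begin{equation}\label{pert}
z=z_0+I^\alpha\big(g-\nabla f(z)\big).
\end{equation}

\begin{asu}\label{asu-g}
For some $t_0>0$, we have $g=0$ on $(t_0,\infty)$ and $g=\sum_n\chi_n\varphi_n$ on $[0,t_0]$. The $\varphi_n$ are continuous and span a dense subspace of $L^2((0,t_0);\R^d)$. The $\chi_n$ are independent random variables without atoms, and the series almost surely converges uniformly.
\end{asu}

Both $t_0$ and the size of $g$ may be arbitrarily small. The density argument in the next proof is a Runge-type property of nonlocal equations; compare \cite{Bu,GSU}.

\begin{thm}\label{history}
Let $\alpha\in(0,1)$, let $f\in\calC^2(\R^d)$ satisfy $\norm{\nabla^2f}\leq L$, and let $g$ satisfy Assumption \ref{asu-g}. For every $z_0$, the probability that the solution of \eqref{pert} converges to a strict saddle point is zero.
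\end{thm}
\begin{proof}
Let $H$ be the Hessian at a strict saddle point, with least eigenvalue $-\lambda<0$. Choose $\omega>0$ such that $\omega^\alpha<\lambda$ and $-\omega^\alpha$ is not an eigenvalue of $H$. Then
\[
A\triangleq\sup_{\operatorname{Re}s=\omega}\norm{(s^\alpha+H)^{-1}}<\infty.
\]
Take a closed ball $\mathcal B$ around the saddle point on which $\norm{\nabla^2f-H}\leq1/(4A)$. The interiors of countably many such balls cover all strict saddle points. It suffices to fix one ball and an integer $T>t_0$, and to show that the closed set
\[
\mathcal A\triangleq\{g\in\calC^0([0,t_0];\R^d):z_g(t)\in\mathcal B\text{ for all }t\geq T\}
\]
has probability zero. Here $z_g$ is the solution of \eqref{pert}.

Let $X\triangleq L^2((0,\infty),e^{-2\omega t}dt;\R^d)$, and let $X_T$ consist of the elements that vanish on $(0,T)$. Consider a matrix function $K$ with $\norm{K}\leq L$ and $\norm{K(t)-H}\leq1/(4A)$ for $t\geq T$. Denote by $R_K\varphi$ the solution of $y=I^\alpha(\varphi-Ky)$. If both $\varphi$ and $y$ lie in $X$, Plancherel's theorem gives
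\[
\norm{y}_X\leq A\norm{\varphi+(H-K)y}_X\leq A\norm{\varphi}_X+2AL\norm{y}_{L^2(0,T)}+\tfrac14\norm{y}_X.
\]
The Neumann series bounds $y$ in terms of $\varphi$ on $(0,T)$. Therefore, whenever $R_K\varphi\in X$,
\begin{equation}\label{apriori}
\norm{R_K\varphi}_X\leq C\norm{\varphi}_X,\qquad\text{with }C=2A\text{ if }\varphi\in X_T,
\end{equation}
and $C$ does not depend on $K$.

A subset of a line has only countably many isolated points. Conditioning on all the variables except $\chi_n$, we see that almost every $g\in\mathcal A$ has the following property: for each $n$ there are nonzero $s_j\to0$ with $g+s_j\varphi_n\in\mathcal A$. We show that no $g\in\mathcal A$ has this property.

Suppose that one does. Put $K\triangleq\nabla^2f(z_g)$ and $Y\triangleq\{\varphi\in X:R_K\varphi\in X\}$. By \eqref{apriori}, the subspace $Y$ is closed. Each quotient $(z_{g+s_j\varphi_n}-z_g)/s_j$ is a bounded function of the form $R_{K_j}\varphi_n$, where $K_j$ is an averaged Hessian to which \eqref{apriori} applies. The quotients converge locally uniformly to $R_K\varphi_n$. By Fatou's lemma $\varphi_n\in Y$, and so $L^2(0,t_0)\subset Y$.

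For $y\in\calC_c^\infty((0,t_0);\R^d)$, the function $\varphi\triangleq I^{1-\alpha}y'+Ky$ also lies in $Y$, because $R_K\varphi=y$. For $t>t_0$ it equals $\Gamma(-\alpha)^{-1}\int(t-s)^{-1-\alpha}y(s)\,ds$. Hence any $h\in X$ orthogonal to $Y$ vanishes on $(0,t_0)$ and satisfies
\[
\int_{t_0}^\infty(t-s)^{-1-\alpha}h(t)e^{-2\omega t}\,dt=0
\]
for $0<s<t_0$. By analyticity this holds for all $s<t_0$. Write the kernel as $\Gamma(1+\alpha)^{-1}\int_0^\infty x^\alpha e^{-x(t-s)}dx$ and use the injectivity of the Laplace transform twice. We get $h=0$, so $Y=X$.

By \eqref{apriori}, the operator $(H-K)R_K$ now has norm at most $1/2$ on $X_T$. Thus $R_H=R_K(\Id+(H-K)R_K)^{-1}$ maps $X_T$ into $X$. But let $\varphi$ be an eigenvector of $H$ for $-\lambda$, multiplied by the indicator of $[T,T+1]$. By Proposition \ref{ML} and scaling, $R_H\varphi$ grows like $\exp(\lambda^{1/\alpha}t)$. Since $\lambda^{1/\alpha}>\omega$, this is a contradiction.
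\end{proof}

\section{The numerical method}\label{num}
\subsection{The Gr\"unwald--Letnikov method}
A speed-up in continuous time can be produced by a change of clock, so we now count gradient evaluations. Define $c_j$ and $b_n$ by
\[
(1-x)^\alpha=1-\sum_{j\geq1}c_jx^j,\qquad (1-x)^{\alpha-1}=\sum_{n\geq0}b_nx^n.
\]
Then $c_j>0$, $c_1=\alpha$, $\sum_jc_j=1$ and $b_n=\sum_{j>n}c_j$. In Lemma \ref{energy} and Theorem \ref{fast}, the letters $C$ and $c$ denote positive constants depending only on $\alpha$. We have $c_j\leq Cj^{-1-\alpha}$ and $b_n\geq cn^{-\alpha}$ for $n\geq1$. The method is
\begin{equation}\label{GL}
z_k=\sum_{j\geq1}c_jz_{k-j}-\beta\nabla f(z_{k-1})\quad(k\geq1),\qquad z_k=z_0\quad(k\leq0).
\end{equation}
The terms with $j\geq k$ add up to $b_{k-1}z_0$, so each step is a finite computation with one gradient evaluation. For $\alpha=1$ the formula reduces to gradient descent. The $k$-th iterate corresponds to time $\beta^{1/\alpha}k$ in \eqref{flow}.

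The following estimates rest on the positivity of the fractional kernel, as do the energy laws in \cite{TYZ}.

\begin{lem}\label{energy}
Let Assumption \ref{asu-sub} hold, let $0<\beta\leq\alpha/(2L)$, and let $z_0\in D$ satisfy $f(z_0)-\inf_Df\leq\Delta$. Then all iterates of \eqref{GL} lie in $D$, and for all $n\geq1$,
\begin{gather}
\sum_{k\in\Z}\max_{0\leq j\leq n}\abs{z_{k+j}-z_k}^2\leq C\beta\Delta\,n^{1+\alpha},\label{osc}\\
\abs{z_n-z_0}^2\leq C\beta\Delta\,n^\alpha,\qquad
\frac1n\sum_{k=0}^{n-1}\abs{\nabla f(z_k)}^2\leq\frac{C\Delta}{\beta n^\alpha}.\label{grad}
\end{gather}
\end{lem}
\begin{proof}
By Assumption \ref{asu-sub}(1,3), the map $z\mapsto z-(\beta/\alpha)\nabla f(z)$ preserves $D$. Hence $z_k$ is a convex combination of points of $D$.

Put $u_k\triangleq z_k-z_{k-1}$, so that $\sum_{j\geq0}b_ju_{k-j}=-\beta\nabla f(z_{k-1})$. Summing the inequalities $f(z_k)-f(z_{k-1})\leq\inner{\nabla f(z_{k-1})}{u_k}+\frac L2\abs{u_k}^2$ gives
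\[
\sum_{k=1}^m\sum_{j\geq0}b_j\inner{u_{k-j}}{u_k}-\frac\alpha4\sum_{k=1}^m\abs{u_k}^2\leq\beta\Delta.
\]
Let $\hat u(\theta)\triangleq\sum_{k=1}^mu_ke^{ik\theta}$ and $s\triangleq\abs{1-e^{i\theta}}$. We have $\operatorname{Re}(1-e^{i\theta})^{\alpha-1}\geq\sin(\alpha\pi/2)s^{\alpha-1}\geq\alpha s^{\alpha-1}$ and $s^{\alpha-1}\geq1/2$. Therefore
\[
\frac1{2\pi}\int_{-\pi}^\pi s^{\alpha-1}\abs{\hat u}^2\,d\theta\leq\frac{2\beta\Delta}{\alpha}.
\]
Moreover $\abs{1-e^{in\theta}}^2/s^2\leq\min(n,2/s)^2\leq2n^{1+\alpha}s^{\alpha-1}$. Using Parseval's identity and letting $m\to\infty$, we obtain
\begin{equation}\label{incr}
\sum_{k\in\Z}\abs{z_{k+n}-z_k}^2\leq C\beta\Delta\,n^{1+\alpha}.
\end{equation}

Let $n\leq2^p<2n$. The binary expansion of $j$ gives
\[
\max_{0\leq j\leq n}\abs{z_{k+j}-z_k}\leq\sum_{l=0}^p\Big(\sum_{0\leq i<2^{p-l}}\abs{z_{k+(i+1)2^l}-z_{k+i2^l}}^2\Big)^{1/2}.
\]
By \eqref{incr}, the $\ell^2$ norm in $k$ of the $l$-th term is at most $(C\beta\Delta\,2^{p+l\alpha})^{1/2}$. Summing over $l$ proves \eqref{osc}. The first bound in \eqref{grad} follows from \eqref{osc}, with $2n$ in place of $n$, by keeping the terms $-n\leq k\leq0$.

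Finally, $-\beta\nabla f(z_{k-1})=\sum_jc_j(z_k-z_{k-\min(j,n)})$ for $1\leq k\leq n$. By \eqref{incr}, the $\ell^2$ norm of this sequence is at most
\[
C(\beta\Delta)^{1/2}\sum_jc_j\min(j,n)^{(1+\alpha)/2}\leq C(\beta\Delta\,n^{1-\alpha})^{1/2}.\qedhere
\]
\end{proof}

\subsection{The case of submodular $f(\cdot)$}
Under Assumption \ref{asu-sub} the method preserves the order of initial points. Using order to exclude unstable behavior goes back to Hirsch \cite{Hi}, and Step 2 below adapts the coupling argument of \cite{Jin}. The contribution of the memory is Step 1, a quantitative counterpart of \cite[Theorem 5.3]{HR}.

\begin{thm}\label{fast}
Let $\alpha\in(0,1)$ and let Assumption \ref{asu-sub} hold. Let $z_0$ be uniformly distributed in a cube $\mathcal K\subset D$ with sides of length $\sigma$ parallel to the axes, and put $\Delta\triangleq\sup_{\mathcal K}f-\inf_Df$. For $\varepsilon,T>0$, $\gamma\in(0,L]$ and $\delta\in(0,1)$, put
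\begin{gather*}
\Lambda\triangleq1+\log\frac{dL(1+LT^\alpha)(1+\Delta T^\alpha/\sigma^2)}{\gamma\delta},\\
\mathfrak p(T)\triangleq\frac{\Delta}{\varepsilon^2T^\alpha}+\Big(1+\frac{\Delta M^2}{\gamma^3}\Big)\frac{\Lambda^{3+\alpha}}{\gamma^{1/\alpha}T}+\delta.
\end{gather*}
Then the following hold, with $C$ depending only on $\alpha$.
\begin{enumerate}
\item Let $0<\beta\leq\alpha/(2L)$, and let $k$ be uniform in $\{0,\dots,N-1\}$ and independent of $z_0$. The iterate $z_k$ of \eqref{GL} is $(\varepsilon,\gamma)$-stationary with probability at least $1-C\mathfrak p(\beta^{1/\alpha}N)$.
\item Let $t$ be uniform in $[0,T]$ and independent of $z_0$. The value $z(t)$ of the solution of \eqref{flow} is $(\varepsilon,\gamma)$-stationary with probability at least $1-C\mathfrak p(T)$.
\item The initial points in $D$ from which \eqref{flow} converges to a strict saddle point form a set of measure zero.
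\end{enumerate}
\end{thm}
\begin{proof}
(1) Put
\[
T\triangleq\beta^{1/\alpha}N,\qquad \Lambda_1\triangleq4\Lambda/\alpha,\qquad
\tau\triangleq\big\lceil\Lambda_1(2/(\beta\gamma))^{1/\alpha}\big\rceil,\qquad \kappa\triangleq c\gamma/\Lambda_1.
\]
Here $c$ is so small that
\begin{equation}\label{kappa}
(\Lambda_1+1)\big((1+4\kappa/\gamma)^{1/\alpha}-1\big)\leq\log2.
\end{equation}
We may assume $\tau\leq N$, since otherwise $C\mathfrak p(T)\geq1$.

Let $H_k\triangleq\nabla^2f(z_k)$, and let $y_k$ be the derivative of $z_k$ with respect to $z_0$ in the direction $\one$. Then
\begin{equation}\label{var}
y_k=(\alpha\Id-\beta H_{k-1})y_{k-1}+\sum_{j\geq2}c_jy_{k-j}\quad(k\geq1),\qquad y_k=\one\quad(k\leq0).
\end{equation}
The matrix $\alpha\Id-\beta H_{k-1}$ is entrywise at least $(\alpha-\beta L)\Id$. So this recursion preserves order, and $y_k\geq0$.

\emph{Step 1: the initial point is not forgotten.} Put $m_*\triangleq b_N/(b_N+\beta L)$. We claim that $y_k\geq m_*\one$ for all $k\leq N$. In \eqref{var} the terms with $j>N$ contribute $b_N\one$. By induction,
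\[
y_k\geq\big((1-b_N-\beta L)m_*+b_N\big)\one=m_*\one.
\]
Note that $m_*\geq c/(1+LT^\alpha)$.

\emph{Step 2: waiting at negative curvature makes $y$ large.} For $0\leq k<N$, let $\mathcal W_k$ be the event that $\lambda\triangleq-\lambda_{\min}(H_k)>\gamma$ and $\norm{H_{k+n}-H_k}\leq\kappa$ for $0\leq n\leq\tau$. Suppose that it occurs. By the Perron--Frobenius theorem, $H_k$ has a unit eigenvector $u\geq0$ for $-\lambda$. Define $0<\omega<\omega'$ by
\[
e^\omega(1-e^{-\omega})^\alpha=\beta\lambda,\qquad e^{\omega'}(1-e^{-\omega'})^\alpha=\beta(\lambda+4\kappa).
\]
The first equation says that $\sum_jc_je^{-j\omega}+\beta\lambda e^{-\omega}=1$. As $\beta\lambda\leq1/2$, it implies $\omega\leq\log2$ and
\begin{equation}\label{omega}
(\beta\gamma/2)^{1/\alpha}\leq\omega\leq2(\beta L)^{1/\alpha}.
\end{equation}
The derivative of $\log(e^\omega(1-e^{-\omega})^\alpha)$ with respect to $\log\omega$ is $\omega+\alpha\omega/(e^\omega-1)\geq\alpha$. Hence $\om'\leq\omega(1+4\kappa/\gamma)^{1/\alpha}$.

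Put $w_n\triangleq e^{n\omega}u$ for $n\leq0$. For $n\geq1$, let $w_n$ obey the same recursion as $y_{k+n}$. Since $u\leq\one$, Step 1 and order preservation give $y_{k+n}\geq m_*w_n\geq0$.

The error $r_n\triangleq w_n-e^{n\omega}u$ vanishes for $n\leq0$. As $\norm{\alpha\Id-\beta H_k}=\alpha+\beta\lambda$, for $1\leq n\leq\tau$ we have
\[
\abs{r_n}\leq\sum_{j\geq1}c_j\abs{r_{n-j}}+\beta\lambda\abs{r_{n-1}}+\beta\kappa\big(\abs{r_{n-1}}+e^{(n-1)\omega}\big).
\]
By induction and the definition of $\omega'$, it follows that $\abs{r_n}\leq e^{n\omega'}/3$.

By \eqref{omega}, $\lceil\Lambda_1/\omega\rceil\leq\tau$. For $1\leq n\leq\lceil\Lambda_1/\omega\rceil$, inequality \eqref{kappa} gives $e^{n\omega'}\leq2e^{n\omega}$, and so $\abs{w_n}\geq e^{n\omega}/3$. Consequently, on $\mathcal W_k$,
\begin{equation}\label{large}
\frac1\tau\sum_{n=1}^\tau\abs{y_{k+n}}\geq\frac{m_*(e^{\Lambda_1}-1)}{3\tau\omega}
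\geq\frac{c\,(\gamma/L)^{1/\alpha}e^{\Lambda_1/2}}{1+LT^\alpha}.
\end{equation}

\emph{Step 3: $y$ is rarely large.} Since $y_n\geq0$,
\[
\abs{y_n}\leq\inner{\one}{y_n}=d+\sum_{i=1}^d\frac{\partial}{\partial(z_0)_i}\inner{\one}{z_n-z_0}.
\]
Integrate each term in its own variable and use \eqref{grad}. For $n\leq2N$ this gives
\[
\mathbb E\abs{y_n}\leq Cd^{3/2}\big(1+\sqrt{\Delta T^\alpha}/\sigma\big).
\]
By \eqref{large}, Markov's inequality and the choice of $\Lambda_1$, we have $\mathbb P(\mathcal W_k)\leq C\delta$ for each $k$.

\emph{Step 4: counting.} If $z_k$ is not $(\varepsilon,\gamma)$-stationary, then $\abs{\nabla f(z_k)}>\varepsilon$, or $M\max_{0\leq n\leq\tau}\abs{z_{k+n}-z_k}>\kappa$, or $\mathcal W_k$ occurs. By \eqref{grad}, the first alternative holds for a proportion at most $C\Delta/(\varepsilon^2T^\alpha)$ of the indices. By \eqref{osc}, the proportion for the second is at most
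\[
\frac{C\beta\Delta M^2\tau^{1+\alpha}}{\kappa^2N}\leq\frac{C\Delta M^2\Lambda^{3+\alpha}}{\gamma^{3+1/\alpha}T}.
\]
Together with Step 3, this proves (1).

(2) Put $h\triangleq T/N$ and $\beta\triangleq h^\alpha$. The method can be written as
\[
z_k=z_0-h^\alpha\sum_{0\leq j<k}a_{k-1-j}\nabla f(z_j),\qquad \sum_na_nx^n=(1-x)^{-\alpha}.
\]
As $h\to0$, the kernels $h^{\alpha-1}a_{\lfloor t/h\rfloor}$ converge to $t^{\alpha-1}/\Gamma(\alpha)$ and are dominated by $Ct^{\alpha-1}$. The gradient is Lipschitz on $D$, so the fractional Gronwall inequality shows that $z_{\lfloor t/h\rfloor}\to z(t)$ uniformly on $[0,T]$; compare \cite{Lu}. The points that are not $(\varepsilon,\gamma)$-stationary form an open set. Hence (2) follows from (1) and Fatou's lemma.

(3) Otherwise, there are a cube $\mathcal K$ and $\gamma>0$ such that, with some probability $p_0>0$, the solution converges to a point where $\lambda_{\min}(\nabla^2f)<-\gamma$. Letting $T\to\infty$ in (2) gives $p_0\leq C\delta$ for every $\delta\in(0,1)$, which is impossible.
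\end{proof}

With $\beta=\alpha/(2L)$ and a fixed failure probability, the number of gradient evaluations is therefore at most of order
\[
\Big(\frac{L\Delta}{\varepsilon^2}\Big)^{1/\alpha}+\Big(\frac L\gamma\Big)^{1/\alpha}\Big(1+\frac{\Delta M^2}{\gamma^3}\Big)\Lambda^{3+\alpha}.
\]

\subsection{An example}
The following polynomial realizes the mechanism of \cite{Du} within Assumption \ref{asu-sub}. With the conventions $x_0=1$ and $x_{d+1}=0$, put
\[
f_d(x_1,\dots,x_d)\triangleq\sum_{i=1}^d\Big(\frac12x_i^2+\frac{16}3x_i^6-8x_{i-1}^2x_i^2\Big).
\]

\begin{thm}\label{gap}
The function $f_d$ satisfies Assumption \ref{asu-sub} on $D=[0,1]^d$, with $L=225$ and with $M$ independent of $d$. Let the initial point be uniform in $[0,1/16]^d$.
\begin{enumerate}
\item For any step sizes $\beta(k)\in[0,1/L]$, no iterate of \eqref{GD} with $k<(63/62)^d$ is $(\frac15,\frac12)$-stationary.
\item For each $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. If $\beta=\alpha/(2L)$ and $N=\lceil C_\alpha d^{1/\alpha}\rceil$, then a uniformly chosen iterate among the first $N$ of \eqref{GL} is $(\frac15,\frac12)$-stationary with probability at least $0.99$.
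\end{enumerate}
\end{thm}
\begin{proof}
We have $\partial_if_d=x_im_i$, where
\[
m_i\triangleq1+32x_i^4-16x_{i-1}^2-16x_{i+1}^2.
\]
On $D$ we have $-31\leq m_i\leq33$, and $m_i\geq1$ when $x_i=1$. The Hessian is tridiagonal, with diagonal entries $m_i+128x_i^4$ and off-diagonal entries $-32x_ix_{i+1}$. This gives the first assertion. Also $\Delta\leq9d$. Part (2) follows from Theorem \ref{fast}(1), since $d\log^4(2d)=O(d^{1/\alpha})$.

For (1), we first show that a $(\frac15,\frac12)$-stationary point of $D$ has $x_d\geq1/2$. Otherwise $x_{i-1}\geq1/2>x_i$ for some $i$, and then $m_i\leq-1$. The gradient bound forces $x_i\leq1/5$. Hence $\partial_i^2f_d\leq-1+128/625<-1/2$, a contradiction.

The iterates of \eqref{GD} stay in $D$ and satisfy $x_i(k+1)=(1-\beta(k)m_i)x_i(k)$. Let $s_k\triangleq\sum_{j<k}\beta(j)$, and let $k_i$ be the first index with $x_i(k_i)>1/8$. If $x_j\leq1/8$ for all $j\geq i$, then $m_j\geq1/2$ for all $j>i$. By induction on $k$,
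\[
x_j(k)\leq\tfrac1{16}e^{-s_k/2}\qquad(j>i,\ k\leq k_i).
\]
We may assume that $k_d$ is finite, and then $k_1<\dots<k_d$. Since $m_{i+1}\geq-31$,
\[
\tfrac18<x_{i+1}(k_{i+1})\leq\tfrac1{16}\exp\big(-s_{k_i}/2+31(s_{k_{i+1}}-s_{k_i})\big).
\]
Thus $s_{k_{i+1}}\geq\frac{63}{62}s_{k_i}$. In the same way, $s_{k_1}\geq(\log2)/31$. Therefore $k_d\geq225s_{k_d}\geq(63/62)^d$.
\end{proof}

\section{Conclusions}\label{concl}
A fractional gradient method forgets its initial point only at a polynomial rate. When the objective is submodular on an invariant box, the remaining influence of that point has a fixed sign and drives the method away from strict saddle points. The gain over gradient descent can then be exponential. For a general smooth objective, this influence can be cancelled on a whole ball, so a random initial point does not guarantee avoidance. A random initial history does.

The function in Theorem \ref{trap} is built with cutoffs and depends on $\alpha$. It remains open whether an analytic example exists, and whether one function can have an open saddle basin for an interval of orders. It is also open whether a random choice of step sizes in \eqref{GL} gives a polynomial bound without submodularity.

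\end{document}
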